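# Private Predict-then-Optimize with Disclosed Iterates: Near-Tight Rates for Gradient Methods with an Inexact Solver

Claude

*Autonomous unpublished manuscript*

Private gradient methods for the "Smart Predict-then-Optimize" (SPO) framework are analyzed by composition, an argument that protects every iterate. We determine what this stronger guarantee costs. Consider a linear model with $D$ parameters and $n$ noiseless records. The method sees only SPO+ gradients, computed by a possibly warm-started solver with a fixed positive relative optimality gap. Let $\Lambda=\min\{\ln(1/\delta),n\varepsilon,D^2\}$, and assume $\Lambda\ge D$, $\varepsilon\le1$, $\delta\le\varepsilon^2$ and $\ln n\ll D$. Among methods with polynomially many iterates whose sequence is $(\varepsilon,\delta)$-private, the best worst-case SPO loss is $\sqrt{D\Lambda}/(n\varepsilon)$ up to logarithmic factors. For pure privacy this equals $\min\{\sqrt{D/(n\varepsilon)},D^{3/2}/(n\varepsilon)\}$, whereas hiding the iterates gives $\tilde{\mathcal O}(D/(n\varepsilon))$. With an exact solver, we prove the same pure-privacy lower bound on the SPO+ loss for unsmoothed methods that privatize each step separately, and we show that smoothing overcomes it.

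*Key words*: Differential Privacy, Smart Predict-then-Optimize, Gradient Perturbation, Lower Bounds.

## 1. Introduction

A predict-then-optimize system estimates the costs of an optimization problem from features and then solves that problem. Training with the SPO+ loss (Elmachtoub and Grigas 2022) requires one solver call per gradient. These calls are expensive, so they are often relaxed or warm-started (Mandi et al. 2020).

Wang and Qin (n.d.) proposed two private methods for this task. Exponential Descent draws a random direction biased toward the hemisphere of the gradient, and Gaussian Descent adds Gaussian noise. To allow intermediate results to be disclosed, they account for privacy by composition. They state privacy terms of order $\frac{e^\varepsilon-1}{e^\varepsilon+1}\frac1n$ and $\sqrt{d\ln(1/\delta)}/(n\varepsilon)$, where $d$ is the decision dimension.

How far can methods of this kind be improved? The standard lower bounds use only the privacy of the final model. They cannot exceed the pure-privacy rate $D/(n\varepsilon)$, however small $\delta$ is. We show that protecting the iterates can cost up to a further factor of about $\sqrt D$. Our contributions are the following.

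1. For any fixed positive solver gap, we prove a lower bound of $\tilde\Omega(\sqrt{D\Lambda}/(n\varepsilon))$ in the regime stated in the abstract. It applies to every gradient-only method with polynomially many private iterates, whatever secret memory and computation it uses. It holds for the SPO loss itself.
2. On noiseless problems we match this bound in all three ranges of $\Lambda$, using Gaussian Descent, a repaired Exponential Descent, and a noisy cutting-plane method.
3. For an exact solver and $\delta=0$, we prove the same lower bound on the SPO+ loss for unsmoothed methods that privatize each step separately, with no limit on the number of steps. Smoothing then gives a provably better rate.

The table summarizes the pure-privacy results on noiseless problems, without logarithmic factors.

| Class of methods | Solver | SPO+ loss |
|---|---|---|
| Private iterates, polynomially many | fixed positive gap | $\min\{\sqrt{D/(n\varepsilon)},\,D^{3/2}/(n\varepsilon)\}$, tight |
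| Stepwise private, unsmoothed | exact | the same, tight |
| Stepwise private, smoothed | exact | at most $(D/(n\varepsilon))^{2/3}$ |
| Only the output is private | either | at most $D/(n\varepsilon)$ |

### 1.1. Related Literature

When only the output is released, the optimal privacy term for convex Lipschitz losses is essentially $\sqrt{D\min\{\ln(1/\delta),D\}}/(n\varepsilon)$ for small $\delta$ (Bassily et al. 2014, Steinke and Ullman 2016). For $\delta=0$ it is reached by sampling, by localization (Asi et al. 2021), or by purifying an approximately private output (Lin et al. 2025). None of these methods discloses all the points at which it evaluates the loss.

The closest work is by Menart and Nikolov (2025), who bound the *running time* of optimizers that receive private or information-limited gradient messages. We take from them the idea that each hidden direction should cost order $D$ nats. Their argument covers at most about $D$ distinct query points, so it does not limit the *accuracy* of methods that run longer. Acharya et al. (2021) treat local privacy with stochastic gradients. To our knowledge, ours is the first polynomial gap in excess risk between private iterates and private output for centrally private convex optimization.

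Our instances combine the maximum of linear functions of Nemirovski and Yudin (1983) with a "wall" term, as in Bubeck et al. (2019) and Marsden et al. (2022). The privacy step is a packing argument (Hardt and Talwar 2010). The exact-solver proof uses the product structure of communication protocols, as in Braverman et al. (2016). Kerger (2026) and Zhang et al. (2026) prove related lower bounds for function-value oracles.

### 1.2. Notations

A record is $z=(c,x)\in\mathbb R^d\times\mathbb R^p$, and the dataset consists of $n$ independent records with law $\mathbb P$ and $\mathbb E\|c\|<\infty$. We identify a matrix $B\in\mathbb R^{d\times p}$ with a vector in $\mathbb R^D$, where $D=dp$. All norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^D$, and $\mathrm{Proj}$ is the projection onto it. We normalize so that $\|x\|\le1$ and the compact convex feasible region $S$ lies in the unit ball.

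Throughout, $0<\varepsilon\le1$ and $3\le D\le n\varepsilon$. We set $\ln(1/0)=\infty$. Tildes hide powers of $\ln n$.

## 2. Preliminaries for Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$ and all datasets that differ in one record. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

Iterating this inequality and summing the geometric series gives group privacy.

**Lemma 1.** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $\mathcal D,\mathcal D'$ differ in at most $m$ records, then $\Pr[\mathcal M(\mathcal D)\in E]\le e^{m\varepsilon}(\Pr[\mathcal M(\mathcal D')\in E]+\delta/\varepsilon)$.*

Let $\mathrm{Lap}(s)$ be the law on $\mathbb R^D$ with density proportional to $e^{-\|\xi\|/s}$. Adding it to a statistic of Euclidean sensitivity $h$ is $(h/s)$-DP. Its moments satisfy
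$$\mathbb E\|\xi\|=Ds,\qquad \mathbb E\|\xi\|^2=D(D+1)s^2,\qquad \mathbb Ee^{\langle y,\xi\rangle}=(1-s^2\|y\|^2)^{-(D+1)/2}\ \text{ if } s\|y\|<1.\tag{1}$$

## 3. Preliminaries for SPO

### 3.1. Losses

Let $W^*(c)$ be the set of minimizers of $\langle c,w\rangle$ over $S$, and fix $w^*(c)\in W^*(c)$. The SPO and SPO+ losses are
$$\ell_{SPO}(B,z)=\max_{w\in W^*(Bx)}\langle c,w-w^*(c)\rangle,\qquad \ell(B,z)=\max_{w\in S}\langle c-2Bx,w-w^*(c)\rangle.$$
They satisfy $0\le\ell_{SPO}\le\ell$, and $\ell$ is convex and $4$-Lipschitz in $B$.

Write $\mathcal L$ and $\hat{\mathcal L}$ for the population and empirical means of $\ell$, and $\mathcal L_{SPO}$ for the population mean of $\ell_{SPO}$. Let $B^*$ minimize $\mathcal L$ over $\mathcal B$. The regret of an output $\hat B$ is $\mathcal R(\mathbb P)=\mathbb E\mathcal L(\hat B)-\mathcal L(B^*)$.

A problem is *noiseless* if $c=B^*x$ almost surely for some $B^*\in\mathcal B$. In that case $\mathcal L(B^*)=0$.

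### 3.2. Solvers and Smoothing

For a smoothing parameter $\mu\ge0$, put
$$\phi_\mu(w)=\langle c-2Bx,w-w^*(c)\rangle-\tfrac\mu2\|w\|^2,\qquad \ell_\mu(B,z)=\max_{w\in S}\phi_\mu(w).$$

**Definition 2.** A *solver with gap* $\kappa\in[0,1/2]$ returns, for a record $z$ and a query $B$, a point $w\in S$ with $\phi_\mu(w)\ge\ell_\mu-\kappa|\ell_\mu|$. Its answer may also depend on earlier queries, as with warm starts, but not on other records. The resulting *gradient* is $g=2(w^*(c)-w)x^\top$. The solver is *exact* if $\kappa=0$.

We always have $\|g\|\le4$. Unless stated otherwise $\mu=0$. Using the returned $w$ in the maximum that defines $\ell(B',z)$ then gives
$$(1-\kappa)\ell(B,z)-\ell(B',z)\le\langle g,B-B'\rangle\qquad\text{for all }B'.\tag{2}$$

### 3.3. Gradient Methods

**Definition 3.** A *gradient method* adaptively chooses iterates $B_1,\dots,B_T\in\mathbb R^D$, receives the $n$ gradients at each one, and outputs the last iterate. It has no other access to the data or to $S$. It has *$(\varepsilon,\delta)$-private iterates* if $(B_1,\dots,B_T)$ is $(\varepsilon,\delta)$-DP for every $S$ and every solver with the given gap.

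**Definition 4.** A gradient method is *stepwise $\varepsilon$-DP* if it has the following form. At step $t$, it uses the earlier messages to choose $B_t$, budgets $\varepsilon_{t,i}\ge0$, and a randomizer. The randomizer maps $n$ vectors of norm at most $4$ to a message, and is applied to the current gradients. Replacing its $i$-th input changes any probability by a factor of at most $e^{\varepsilon_{t,i}}$. On every run, $\sum_t\varepsilon_{t,i}\le\varepsilon$ for each $i$. The output is a point of $\mathcal B$ computed from the messages.

Stepwise methods have $(\varepsilon,0)$-private iterates. The class allows momentum, preconditioning, subsampling, disjoint batches, and arbitrary noise laws.

Write $\bar g_t$ for the mean gradient at $B_t$. Set $\Delta=0$ for noiseless problems and $\Delta=4\kappa\mathcal L(B^*)+16/\sqrt n$ otherwise. The next lemma follows an argument of Carmon et al. (2024).

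**Lemma 2.** *Every data-dependent $\hat B\in\mathcal B$ satisfies*
$$\mathcal R(\mathbb P)\le2\,\mathbb E[\hat{\mathcal L}(\hat B)-\hat{\mathcal L}(B^*)]+\mathcal O(D\ln n/n)+16/\sqrt n,$$
*and the last term can be dropped for noiseless problems. In particular, suppose that $\hat B=\sum_t\pi_tB_t$ is a convex combination of iterates in $\mathcal B$ and that $\mathbb E\sum_t\pi_t\langle\bar g_t,B_t-B^*\rangle\le r$ for some $r\ge0$. Then $\mathcal R(\mathbb P)\le4r+\mathcal O(D\ln n/n)+\Delta$.*

## 4. The Exponential Descent Method

The method of Wang and Qin multiplies its random direction by the exact norm of the empirical gradient. The first step length reveals that norm, so the iterates are not private. We encode the norm in a random sign, as in the randomizer of Duchi et al. (2018), and use one sampled record per step.

> **Algorithm 1: Repaired Exponential Descent**
>
> Form $T=\lfloor n/h\rfloor$ disjoint blocks of $h=\lceil2/\varepsilon\rceil$ records, and set $B_1=0$. For $t=1,\dots,T$:
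>
> 1. Let $g$ be the gradient at $B_t$ of a uniformly random record of block $t$.
> 2. Set $v=g/\|g\|$ with probability $\frac12+\frac{\|g\|}8$, and $v=-g/\|g\|$ otherwise. If $g=0$, read $g/\|g\|$ as a fixed unit vector.
> 3. With probability $\frac e{e+1}$, draw $G_t$ uniformly from the unit hemisphere centered at $v$. Otherwise draw it from the opposite hemisphere.
> 4. Set $B_{t+1}=\mathrm{Proj}(B_t-G_t/\sqrt T)$.
>
> Output $\hat B=\frac1T\sum_{t\le T}B_t$.

**Theorem 1 (Upper Bound).** *Algorithm 1 is stepwise $\varepsilon$-DP, and $\mathcal R(\mathbb P)\le\mathcal O(\sqrt{D/(n\varepsilon)})+\Delta$.*

When $n\varepsilon$ is well above $D^2$, it is better to spend the budget on about $D$ cuts. Isotropic noise then matters only in the direction of $B^*$, as observed by Marsden et al. (2025). We form the output from an accuracy certificate (Nemirovski et al. 2010), and make no claim about running time.

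> **Algorithm 2: Noisy Cutting Planes**
>
> Set $T=\lceil9D\ln n\rceil$, $s=8T/(n\varepsilon)$ and $K_1=\mathcal B$. For $t=1,\dots,T$:
>
> 1. Let $B_t$ be the centroid of $K_t$.
> 2. Release $G_t=\bar g_t+\xi_t$, where $\xi_t\sim\mathrm{Lap}(s)$.
> 3. Set $K_{t+1}=\{B\in K_t:\langle G_t,B-B_t\rangle\le0\}$.
>
> Output $\hat B=\sum_t\pi_tB_t$, where the probability vector $\pi$ minimizes $\max_{B\in\mathcal B}\sum_t\pi_t\langle G_t,B_t-B\rangle$.

**Theorem 2 (Upper Bound).** *Algorithm 2 is stepwise $\varepsilon$-DP, and $\mathcal R(\mathbb P)\le\mathcal O(D^{3/2}\ln^2n/(n\varepsilon))+\Delta$.*

Our main theorem shows that, with an inexact solver, the better of these two rates cannot be improved beyond logarithmic factors.

**Theorem 3 (Lower Bound).** *Let $p=1$, $0<\kappa\le1/2$, $0\le\mu\le\kappa/(4\sqrt D)$ and $0\le\delta\le\min\{\varepsilon^2,e^{-D}\}$. Suppose that $\ln(DT)\le(\kappa/4)^4D/40$, and put*
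$$\Lambda_T=\min\{\ln(1/\delta),\ n\varepsilon,\ D^2/\ln(DT)\}.$$
*For every gradient method whose $T$ iterates are $(\varepsilon,\delta)$-private, there are a region $S$, a noiseless distribution $\mathbb P$, and a solver with gap $\kappa$ such that*
$$\mathcal R(\mathbb P)\ \ge\ \mathbb E\mathcal L_{SPO}(B_T)\ =\ \Omega\!\left(\kappa^6\,\frac{\sqrt{D\Lambda_T}}{n\varepsilon}\right).$$

For large $n$, the permitted range of $\mu$ includes the order $n^{-3/2}$ used in the proofs of Wang and Qin.

The hard region contains $k$ hidden directions. The solver uses its gap to withhold each direction until some iterate is well aligned with the preceding one. A sequence independent of the data achieves all these alignments with probability $e^{-\Omega(kD)}$. Group privacy therefore requires order $kD/\varepsilon$ informative records to reduce the loss below order $1/\sqrt k$.

For stepwise methods the obstacle remains when the solver makes no errors.

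**Theorem 4 (Lower Bound).** *Let $p=1$ and $\kappa=\mu=0$, and let $D$ exceed an absolute constant. For every stepwise $\varepsilon$-DP method, with any finite number of steps, there are a polytope $S$, a noiseless distribution $\mathbb P$, and an exact solver such that*
$$\mathcal R(\mathbb P)=\Omega\!\left(\frac1{\ln D}\min\left\{\sqrt{\frac D{n\varepsilon}},\ \frac{D^{3/2}}{n\varepsilon}\right\}\right).$$

Solving the smoothed problem exactly avoids both lower bounds. The next result combines smoothing (Nesterov 2005) with acceleration (Lan 2012). Kuru et al. (2022) also study acceleration under pure privacy.

**Proposition 1.** *With an exact solver and $\mu$ of order $(D/(n\varepsilon))^{2/3}$, some stepwise $\varepsilon$-DP method has $\mathcal R(\mathbb P)\le\tilde{\mathcal O}((D/(n\varepsilon))^{2/3})+\Delta$.*

This beats Theorem 4 by a polynomial factor when $n\varepsilon=D^\theta$ with $1<\theta<5/2$. In that range, smoothing improves the accuracy that stepwise methods can attain on noiseless problems.

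## 5. The Gaussian Descent Method

We use Gaussian Descent with a projection at each step and noise in all $D$ coordinates.

> **Algorithm 3: Projected Gaussian Descent**
>
> Set $T=n^2$, $s^2=512\,T\ln(1/\delta)/(n\varepsilon)^2$, $\eta=(T(16+Ds^2))^{-1/2}$ and $B_1=0$.
>
> For $t=1,\dots,T$, set $B_{t+1}=\mathrm{Proj}(B_t-\eta(\bar g_t+\xi_t))$, where $\xi_t\sim\mathcal N(0,s^2I_D)$.
>
> Output $\hat B=\frac1T\sum_{t\le T}B_t$.

Its analysis is standard (Bassily et al. 2014), apart from the solver gap.

**Theorem 5 (Upper Bound).** *For $0<\delta\le1/e$, Algorithm 3 has $(\varepsilon,\delta)$-private iterates, and*
$$\mathcal R(\mathbb P)\le\mathcal O\!\left(\frac{\sqrt{D\ln(1/\delta)}}{n\varepsilon}+\frac{D\ln n}n\right)+\Delta.$$

Under the conditions of Theorem 3, this rate is nearly optimal for private iterates throughout $D\le\ln(1/\delta)\le\min\{n\varepsilon,D^2\}$. Hiding the iterates removes the dependence on $\delta$, by the randomized post-processing studied by Lin et al. (2025).

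**Corollary 1.** *For every $\kappa\in[0,1/2]$, there is a gradient method with $n^2+1$ iterates whose output is $\varepsilon$-DP and satisfies $\mathcal R(\mathbb P)\le\mathcal O(D\ln n/(n\varepsilon))+\Delta$.*

This method works with the solver constructed for Theorem 3. The additional loss in that theorem is therefore caused by disclosure.

## 6. From SPO+ to SPO

On noiseless problems, $\mathbb E\mathcal L_{SPO}(\hat B)\le\mathcal R(\mathbb P)$. The upper bounds thus apply to the decision loss, and Theorem 3 bounds the same loss from below.

**Corollary 2.** *Fix $\kappa\in(0,1/2]$. Let $p=1$, $\delta\le\min\{\varepsilon^2,e^{-D}\}$ and $\ln n\le(\kappa/4)^4D/160$. Consider gradient methods with at most $n^3$ iterates, whose sequence is $(\varepsilon,\delta)$-private. Their minimax expected SPO loss, over regions, noiseless distributions and solvers with gap $\kappa$, is*
$$\tilde\Theta\!\left(\min\left\{\frac{\sqrt{D\ln(1/\delta)}}{n\varepsilon},\ \sqrt{\frac D{n\varepsilon}},\ \frac{D^{3/2}}{n\varepsilon}\right\}\right).$$
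*The same holds for the SPO+ loss. The constants may depend on $\kappa$.*

## 7. Conclusion

For noiseless problems, an inexact solver and very small $\delta$, we have determined the accuracy of gradient methods with private iterates up to logarithmic factors. Gaussian Descent and the repaired Exponential Descent are each nearly optimal in one range, and cutting planes are nearly optimal in the third.

The lower bounds are worst-case statements about gradient access. They do not cover learners that read the costs or $S$ directly, or that disclose only intermediate decisions. The optimal rate with an exact solver and smoothing remains open.

## References

Acharya, J., C. Canonne, P. Mayekar, H. Tyagi. 2021. Information-constrained optimization: Can adaptive processing of gradients help? *NeurIPS*.

Arrow, K., L. Pesotchinsky, M. Sobel. 1981. On partitioning a sample with binary-type questions in lieu of collecting observations. *JASA* **76**.

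Asi, H., D. Levy, J. Duchi. 2021. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*.

Ball, K. 1997. An elementary introduction to modern convex geometry. *Flavors of Geometry*.

Bassily, R., A. Smith, A. Thakurta. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Bertsekas, D. 1973. Stochastic optimization problems with nondifferentiable cost functionals. *JOTA* **12**.

Braverman, M., A. Garg, T. Ma, H. Nguyen, D. Woodruff. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Bubeck, S., Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Bun, M., T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Carmon, D., R. Livni, A. Yehudayoff. 2024. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

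Duchi, J., M. Jordan, M. Wainwright. 2018. Minimax optimal procedures for locally private estimation. *JASA* **113**.

Elmachtoub, A., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68**.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10**.

Hardt, M., K. Talwar. 2010. On the geometry of differential privacy. *STOC*.

Kerger, P. 2026. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.

Kuru, N., Ş. İ. Birbil, M. Gürbüzbalaban, S. Yıldırım. 2022. Differentially private accelerated optimization algorithms. *SIAM J. Optim.* **32**.

Lan, G. 2012. An optimal method for stochastic composite optimization. *Math. Programming* **133**.

Lin, Y., E. Wang, Y.-A. Ma, Y.-X. Wang. 2025. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

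Mandi, J., E. Demirović, P. Stuckey, T. Guns. 2020. Smart predict-and-optimize for hard combinatorial optimization problems. *AAAI*.

Marsden, A., L. O'Carroll, A. Sidford, C. Zhang. 2025. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

Marsden, A., V. Sharan, A. Sidford, G. Valiant. 2022. Efficient convex optimization requires superlinear memory. *COLT*.

Menart, M., A. Nikolov. 2025. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

Nemirovski, A., S. Onn, U. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35**.

Nemirovski, A., D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Programming* **103**.

Steinke, T., J. Ullman. 2016. Between pure and approximate differential privacy. *J. Privacy and Confidentiality* **7**.

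Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, S., H. Qin. n.d. Privacy-enhanced methods for the predict-then-optimize framework. Manuscript.

Zhang, H., C. Zhang, Z. Qi, Z. Lin. 2026. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## A. Proof of Lemma 2

Subdifferentials of convex Lipschitz losses commute with expectation (Bertsekas 1973). We can therefore choose $\psi(z)\in\partial\ell(B^*,z)$ whose mean $\bar\psi$ satisfies $\langle\bar\psi,B-B^*\rangle\ge0$ on $\mathcal B$. For noiseless problems take $\psi=0$. The function
$$F(B,z)=\ell(B,z)-\ell(B^*,z)-\langle\psi(z),B-B^*\rangle$$
is $8$-Lipschitz in $B$ and takes values in $[0,16]$ on $\mathcal B$. Let $\bar F$ be its population mean, and let hats denote empirical means.

Since $e^{-u}\le1-u/2$ on $[0,1]$, each fixed $B$ satisfies
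$$\mathbb E\exp\big(n(\bar F(B)-2\hat F(B))/32\big)\le1.$$
Sum this over a $(1/n)$-net of $\mathcal B$ with at most $(3n)^D$ points. Jensen's inequality and the Lipschitz bound give
$$\mathbb E\sup_{B\in\mathcal B}\big(\bar F(B)-2\hat F(B)\big)\le\frac{32D\ln(3n)+24}n.$$
By the choice of $\bar\psi$, every $B\in\mathcal B$ satisfies
$$\mathcal L(B)-\mathcal L(B^*)-2\big(\hat{\mathcal L}(B)-\hat{\mathcal L}(B^*)\big)\le\bar F(B)-2\hat F(B)+4\|\bar\psi-\hat\psi\|.$$
The first claim follows from $\mathbb E\|\bar\psi-\hat\psi\|\le4/\sqrt n$.

For the second claim, (2) and convexity give $(1-\kappa)\mathbb E\hat{\mathcal L}(\hat B)\le\mathcal L(B^*)+r$. Hence $\mathbb E[\hat{\mathcal L}(\hat B)-\hat{\mathcal L}(B^*)]\le2\kappa\mathcal L(B^*)+2r$. □

## B. Proofs of the Upper Bounds in Section 4

Projected steps $B_{t+1}=\mathrm{Proj}(B_t-\eta G_t)$ from $B_1=0$ satisfy
$$\sum_{t\le T}\langle G_t,B_t-B^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_{t\le T}\|G_t\|^2.\tag{3}$$
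This follows by expanding $\|B_t-\eta G_t-B^*\|^2$ and telescoping.

*Proof of Theorem 1.* For any $g$, the density of $G_t$ relative to the uniform law lies between $\frac2{e+1}$ and $\frac{2e}{e+1}$. The message law is an average of $h$ such densities. Changing one gradient in block $t$ thus changes it by a factor of at most $1+(e-1)/h\le e^\varepsilon$. Each record is charged at most once, which proves privacy.

Let $U$ be uniform on the sphere. Then $\mathbb E[G_t\mid g]=\theta g$, where
$$\theta=\frac{e-1}{4(e+1)}\,\mathbb E|U_1|=\Omega(D^{-1/2}).$$
The iterate $B_t$ is independent of block $t$. Thus (2), (3) and convexity give
$$(1-\kappa)\mathbb E\mathcal L(\hat B)-\mathcal L(B^*)\le\frac1{\theta\sqrt T}.$$
The result follows because $T\ge n\varepsilon/6$ and $\kappa\le1/2$. □

*Proof of Theorem 2.* The mean gradient has sensitivity $8/n$, so each step is $(\varepsilon/T)$-DP.

By the minimax theorem, the value attained by $\pi$ is
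$$\nu=\max_{B\in\mathcal B}\min_t\langle G_t,B_t-B\rangle.$$
Let $M=\max_t\|G_t\|$. Suppose that $\nu>0$ is attained at $B'$, and set $\theta=\nu/(2M)\le1$. Then $(1-\theta)B'+\theta\mathcal B\subseteq K_{T+1}$.

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum 1960). Hence $\theta^D\le e^{-T/3}$, so $\nu\le2Mn^{-3}$. Since $\mathbb EM\le4+TDs$ and $D\le n$, we obtain $\mathbb E\nu\le\mathcal O(1/n+s)$.

Next, apply (1) conditionally on the past, with $y=(B^*-B_t)/(4s\sqrt D)$. This gives $\mathbb Ee^{\langle y,\xi_t\rangle}\le(1-\frac1{4D})^{-D}\le2$. Therefore
$$\mathbb E\max_t\langle\xi_t,B^*-B_t\rangle\le4s\sqrt D\ln(2T).$$
Finally, $\sum_t\pi_t\langle\bar g_t,B_t-B^*\rangle\le\nu+\max_t\langle\xi_t,B^*-B_t\rangle$. Lemma 2 completes the proof. □

*Proof of Proposition 1.* The loss $\ell_\mu$ is convex, satisfies $\ell-\mu/2\le\ell_\mu\le\ell$, and has a $(4/\mu)$-Lipschitz gradient, which the exact solver returns (Nesterov 2005).

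Lan (2012) gives a method for a $\beta$-smooth convex function on $\mathcal B$ that uses $T$ unbiased gradients of variance $\varsigma^2$ and has expected error $\mathcal O(\beta/T^2+\varsigma/\sqrt T)$. Run it on the empirical smoothed loss with $\mu=1/T$, adding $\mathrm{Lap}(8T/(n\varepsilon))$ to each mean gradient. This method is stepwise $\varepsilon$-DP.

By (1), its excess empirical SPO+ loss is $\mathcal O(1/T+D\sqrt T/(n\varepsilon))$. Take $T=\lceil(n\varepsilon/D)^{2/3}\rceil$ and apply Lemma 2. □

## C. Proof of Theorem 3

We use the spherical cap bound (Ball 1997): if $U$ is uniform on the unit sphere of $\mathbb R^N$, then $\Pr[U_1\ge t]\le e^{-Nt^2/2}$ for $t\ge0$.

**Part I: The instance.** Set
$$\sigma=\frac\kappa4,\qquad k=\max\left\{2,\left\lfloor\frac{\sigma^4\Lambda_T}{20D}\right\rfloor\right\},\qquad a=\frac1{\sqrt k},\qquad q=\frac{\sigma^6\Lambda_T}{16000\,n\varepsilon}.$$
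The hypotheses imply $D\ge40/\sigma^4$, $\Lambda_T\ge D$, $q\le1$, $k\le D/2$, and
$$\frac{\sigma^4\Lambda_T}{40D}\le k\le\frac{2\Lambda_T}D,\qquad \frac{\sigma^4D}{4k}\ge5\ln(DT),\qquad\mu\le\sigma a.\tag{4}$$

Let $V=(v_1,\dots,v_k)$ be a uniformly random orthonormal system in $\mathbb R^D$. Define
$$E_j=\mathrm{span}(v_1,\dots,v_j),\qquad b_j=a\sum_{i\le j}v_i,$$
$$U_j=\{u:\ \|u\|\le1,\ |\langle u,b_i\rangle|\le\sigma a\text{ for all }i\le j\}.$$
Take $c=b_k$, which is a unit vector, and
$$S=\mathrm{conv}(\{0\}\cup S'),\qquad S'=\{(v_i+u)/2:\ i\le k,\ u\in U_k\}.$$
Every $w\in S'$ has $\langle c,w\rangle\ge(1-\sigma)a/2>0$, so $w^*(c)=0$.

A record equals $(c,1)$ with probability $q$, in which case we call it *active*. Otherwise it equals $(0,0)$ and has zero loss and zero gradient. This problem is noiseless, with $B^*=c$. For a query $B$, write $y=2B$. The loss of an active record is $\ell=\max_{w\in S}\langle c-y,w\rangle$.

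**Part II: The solver.** Put
$$N_j(y)=\max_{i\le j}\big(a-\langle v_i,y\rangle\big),\qquad W_j(y)=\max_{u\in U_j}\langle u,-y\rangle.$$
The set $U_j$ contains the unit ball of $E_j^\perp$, so $W_j(y)\ge\mathrm{dist}(y,E_j)$. Say that $y$ *passes stage* $j$ if
$$\min_{i\le j}\langle v_i,y\rangle>\sigma\big(a+W_j(y)\big).\tag{5}$$

On an active record, the solver keeps a counter $j$ that starts at $1$. At each query it increments $j$ as long as $j<k$ and $y$ passes stage $j$. If $j=k$, it answers exactly. Otherwise it takes maximizers $i$ and $u$ in $N_j(y)$ and $W_j(y)$, by a rule depending only on $y,v_1,\dots,v_j$, and forms the candidate
$$\hat w=\frac12\left(v_i+\frac u{1+\sigma}\right).$$
It returns $\hat w$ if that answer satisfies Definition 2, and an exact solution otherwise. On all other records it answers exactly. This is a solver with gap $\kappa$ for every $V$.

Call a query answered at stage $j<k$ *typical* if, for all $l>j$,
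$$|\langle v_l,y\rangle|\le\sigma^2a\,\mathrm{dist}(y,E_j),\qquad|\langle u,b_l-b_j\rangle|\le\sigma^2a.\tag{6}$$
We claim that the candidate is returned at every typical query.

The second inequality in (6) gives $|\langle u,b_l\rangle|\le(1+\sigma)\sigma a$ for $l>j$. Thus $u/(1+\sigma)\in U_k$, and $\hat w\in S$.

Abbreviate $N=N_j(y)$, $W=W_j(y)$ and $Z=a+W$. Since (5) fails, $N\ge a-\sigma Z$, and so $N+W\ge(1-\sigma)Z$. For every $l\le k$ and $u'\in U_k$, using (6) when $l>j$, we have
$$\langle v_l,c-y\rangle\le N+\sigma Z+\sigma W,\qquad\langle u',c-y\rangle\le\sigma a+W.$$
It follows that $0\le2\ell_\mu\le2\ell\le N+W+2\sigma Z$. The candidate satisfies
$$2\phi_\mu(\hat w)\ge N+\frac W{1+\sigma}-\sigma a-\mu\ge N+W-2\sigma Z.$$
The ratio of these two bounds is at least $(1-3\sigma)/(1+\sigma)\ge1-\kappa$. This proves the claim.

**Part III: Queries are typical.** Consider an idealized run in which the candidate is always returned while $j<k$. Fix $t$ and $j<k$, and condition on the method's coins, the set of active records, and $v_1,\dots,v_j$. These determine whether query $t$ is answered at stage $j$. On that event they also determine $y$ and $u$.

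Under this conditioning, each $v_l$ with $l>j$ is uniform on the unit sphere of $E_j^\perp$. Each $b_l-b_j$ is a uniform unit vector of that space multiplied by a constant at most $1$. The space has dimension at least $D/2$, so (6) fails with probability at most $4k\exp(-\sigma^4D/(4k))$.

By (4) and a union bound over $t$, some query is atypical with probability at most $4kT(DT)^{-5}\le0.1$. Outside this event, Part II shows that the real and idealized runs coincide.

**Part IV: The counter rarely reaches $k$.** For fixed $V$, let $H_V$ be the event that, for every $j<k$, some iterate passes stage $j$. This event concerns only the disclosed sequence, and it occurs whenever the counter reaches $k$.

Run the method on $n$ copies of $(0,0)$. All gradients vanish, so the iterates are independent of $V$. Condition on the iterates and on $v_1,\dots,v_{j-1}$. Let $y^\perp$ be the projection of a query onto $E_{j-1}^\perp$. If $y$ passes stage $j$, then $\langle v_j,y\rangle>\sigma\,\mathrm{dist}(y,E_j)$. This implies $y^\perp\ne0$ and
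$$\langle v_j,y^\perp\rangle>\frac\sigma{\sqrt{1+\sigma^2}}\,\|y^\perp\|.$$
Some iterate therefore passes stage $j$ with conditional probability at most $Te^{-\sigma^2D/5}\le e^{-\sigma^2D/10}$. Passing stage $j$ depends on $V$ only through $v_1,\dots,v_j$, so these bounds multiply. Averaged over $V$, the event $H_V$ has probability at most $e^{-k\sigma^2D/20}$ on this dataset.

Now set $m=10qn$. By Markov's inequality, the sample has more than $m$ active records with probability at most $0.1$. By (4), $m\varepsilon\le\min\{k\sigma^2D/40,\Lambda_T/4\}$. Also $\delta/\varepsilon\le\sqrt\delta\le e^{-\Lambda_T/2}$. Apply Lemma 1 for each $V$ and then average:
$$\Pr[H_V]\le0.1+e^{-k\sigma^2D/40}+e^{-\Lambda_T/4}\le0.2.$$

**Part V: The decision loss.** With probability at least $0.7$, the output $B_T$ is a typical query answered at some stage $j<k$. In that case $w'=\frac12(v_k+u/(1+\sigma))$ belongs to $S'$, and (6) gives
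$$2\langle y,w'\rangle\le\sigma^2aW-\frac W{1+\sigma}\le0.$$
Hence $W^*(B_T)$ contains a point of $S'$, and the SPO loss on an active record is at least $(1-\sigma)a/2$. Averaged over $V$,
$$\mathbb E\mathcal L_{SPO}(B_T)\ge0.7\,q\,\frac{(1-\sigma)a}2\ge\frac q4\sqrt{\frac D{2\Lambda_T}}=\Omega\!\left(\kappa^6\frac{\sqrt{D\Lambda_T}}{n\varepsilon}\right).$$
Some fixed $V$ attains at least this average. □

## D. Proof of Theorem 4

**Part I: The instance.** Let the columns $v_1,\dots,v_k$ of $V$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. There is an absolute constant $c_0\in(0,1]$ such that, for $k\le c_0D$, the least singular value of $V$ is at least $1/2$ with probability at least $1-2e^{-c_0D}$ (Vershynin 2018, Theorem 4.6.1). Call such a $V$ *good*. Set
$$\Lambda=\min\{n\varepsilon,D^2\},\qquad k=\left\lceil\frac{c_0\Lambda}{2D}\right\rceil,\qquad a=\frac1{2\sqrt k},\qquad q=\frac{c_0\Lambda}{2560\,n\varepsilon\ln D}.$$
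For large $D$ we have $k\le\min\{c_0D,2\Lambda/D\}$.

For good $V$, let $c=aV(V^\top V)^{-1}\mathbf 1$ and $S=\mathrm{conv}\{0,v_1,\dots,v_k\}$. Then $\|c\|\le1$, $\langle c,v_j\rangle=a$ for all $j$, and $w^*(c)=0$. As before, a record is $(c,1)$ with probability $q$ and $(0,0)$ otherwise. The loss of an active record is
$$f_V(B)=\max\Big\{0,\ \max_j\big(a-2\langle v_j,B\rangle\big)\Big\}.$$
Call the least index $j$ attaining the inner maximum the *winner*. The solver returns $v_j$ if that maximum is positive, and $0$ otherwise. These formulas define the gradients, and hence a run of the method, even when $V$ is not good.

**Part II: An enlarged transcript.** We construct a transcript $\Pi$ that contains all the messages and has two properties:

- Given any prefix of $\Pi$, the vectors $v_j$ are independent.
- Its mutual information with $V$ satisfies $I(V;\Pi)\le10\,qn\varepsilon\ln D$.

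Begin with the set $A$ of active records and the coins used outside the randomizers. At step $t$, put $\lambda=\lambda_t=\sum_{i\in A}\varepsilon_{t,i}$. Let $Q^g$ be the message law when all active gradients equal $g$ and the others vanish. Then $e^{-\lambda}Q^0\le Q^g\le e^\lambda Q^0$. For $\lambda>0$, we can therefore write
$$Q^g=e^{-\lambda}Q^0+(1-e^{-\lambda})R^g,\qquad R^g\le(1+e^\lambda)Q^0,$$
where $R^g$ is a probability measure.

A public coin declares the step *live* with probability $1-e^{-\lambda}$. At any other step, draw the message from $Q^0$, which reveals nothing about $V$. At a live step, first identify the winner by the following splitting procedure, in the spirit of Arrow et al. (1981).

Give distinct integer ranks to the finitely many pairs $(v,j)$. Larger values of $-\langle v,B_t\rangle$ receive higher ranks, with ties resolved in favor of smaller $j$ and then arbitrarily. Let $s_j$ be the rank of $(v_j,j)$ plus a fresh uniform variable on $(0,1)$. Given the transcript so far, the $s_j$ are independent and have no atoms, and the winner has the largest one.

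Split the line into $k^2$ intervals, each of mass $1/k$ under the sum of these conditional laws. Announce the highest occupied interval, the least index $j$ with $s_j$ in it, and either the second least such index or "none".

Each possible announcement is an intersection of events concerning single $s_j$, so it preserves independence. There are at most $k^4$ possible announcements. Some interval contains two of the $s_j$ with probability at most $k^2\cdot\frac12k^{-2}=\frac12$. Repeat with the updated conditional laws until "none" is announced. This identifies the winner in at most two rounds on average, and so adds at most $8\ln k$ nats of information.

Now draw the message from $R^g$. The gradient $g$ depends only on the winner's vector, so independence is again preserved. This message adds at most $\max_g\mathrm{KL}(R^g\|Q^0)\le1+\lambda$ nats.

Since $\sum_t\lambda_t\le|A|\varepsilon$ and $\mathbb E|A|=qn$, the chain rule gives
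$$I(V;\Pi)\le\mathbb E\sum_t(1-e^{-\lambda_t})(8\ln k+1+\lambda_t)\le10\,qn\varepsilon\ln D\le\frac{kD}{128}.$$

**Part III: From information to loss.** Let $m_j=\mathbb E[v_j\mid\Pi]$. For $i\ne j$, conditional independence gives $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$. The entries of $V$ are independent signs up to scale, so Pinsker's inequality gives
$$I(V;\Pi)\ge\sum_{j,l}I(v_{jl};\Pi)\ge\frac D2\sum_j\mathbb E\|m_j\|^2=\frac D2\,\mathbb E\Big\|\sum_jm_j\Big\|^2.$$
Thus $\mathbb E\|\sum_jm_j\|\le\sqrt k/8$. The output $\hat B\in\mathcal B$ is determined by $\Pi$, and a maximum is at least an average. Hence
$$\mathbb Ef_V(\hat B)\ge a-\frac2k\,\mathbb E\Big\langle\sum_jm_j,\hat B\Big\rangle\ge\frac a2.$$
Since $f_V\le3$ on $\mathcal B$, matrices that are not good contribute at most $6e^{-c_0D}\le a/4$ for large $D$. Some good $V$ therefore has
$$\mathcal R(\mathbb P)\ge\frac{qa}4=\Omega\!\left(\frac{\sqrt{D\Lambda}}{n\varepsilon\ln D}\right).$$
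□

## E. Omitted Proofs in Sections 5 and 6

*Proof of Theorem 5.* By Bun and Steinke (2016), $T$ adaptive Gaussian releases with sensitivity $8/n$ and variance $s^2$ are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=32T/(n^2s^2)$. Here $\rho=\varepsilon^2/(16\ln(1/\delta))$, so the first parameter is at most $\varepsilon$.

Taking expectations in (3) gives
$$\frac1T\,\mathbb E\sum_t\langle\bar g_t,B_t-B^*\rangle\le\sqrt{\frac{16+Ds^2}T}\le\frac4n+\frac{23\sqrt{D\ln(1/\delta)}}{n\varepsilon}.$$
Lemma 2 gives the result. This proof does not use the assumption $D\le n\varepsilon$. □

*Proof of Corollary 1.* Fix a $(1/n)$-net of $\mathcal B$ with $N\le(3n)^D$ points. Run Algorithm 3 with parameters $\varepsilon/2$ and $\delta=\varepsilon/(2nN)$. With probability $1-1/n$, output the net point nearest to its result. Otherwise output a uniformly random net point.

The output is $(\varepsilon/2,\delta)$-DP by post-processing, and every net point has probability at least $1/(nN)$. On neighboring datasets, the ratio of the probabilities of any point is therefore at most $e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon$.

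Rounding and random replacement add $\mathcal O(1/n)$ to the regret. Since $\ln(1/\delta)=\mathcal O(D\ln n)$, Theorem 5 gives the stated bound. □

*Proof of Corollary 2.* For the lower bound, apply Theorem 3 with $T=n^3$, repeating the output if the method stops earlier. Its hypothesis holds because $\ln(DT)\le4\ln n$.

For the upper bound, use Theorem 5, 1 or 2 according to which of the three terms is smallest. Here $\Delta=0$, and the term $D\ln n/n$ is absorbed because $\ln(1/\delta)\ge D$. □
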